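\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}

\title{A Short Convergence Proof for the Maximum Utility Split Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum utility split (MUS) scheme of Chen, Liu and Xu elicits a utility function by bisecting the range of plausible utility values where that range is widest. Their main theorem says that the ambiguity set shrinks to the true utility function, with error $O(L\log m/m)$ after $m$ queries, where $L$ bounds the Lipschitz modulus. We prove the whole theorem by a shorter route. One inequality and one induction bound the diameter of the ambiguity set by $12L/m$, and all three convergence statements follow at once, with their original constants. We also give a direct proof of their semi-closed form for the upper bound function. As a by-product, the same induction yields the rate $O(L/m^2)$, whose order in $m$ is optimal.
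\end{abstract}

\noindent\textbf{Keywords:} Preference elicitation, Maximum utility split scheme, Rate of convergence, Concave utility function

\section{Introduction}

In the theory of von Neumann and Morgenstern~\cite{vNM}, a decision maker (DM) ranks lotteries by their expected utilities. A modeler who does not know the utility function can ask the DM to compare pairs of lotteries and keep the \emph{ambiguity set} of all functions that agree with the answers. Armbruster and Delage~\cite{AD} show how to base decisions on such a set. Questions are costly, so one wants to know how fast the set shrinks.

For finitely many utility parameters, Boutilier et al.~\cite{BPPS} study the strategy of halving the largest remaining gap. For nonlinear univariate utility functions, Wei et al.~\cite{WLX} obtain error bounds for a coordinate-wise polyhedral method. Chen et al.~\cite{CLX} introduce the maximum utility split (MUS) scheme, which halves the largest gap over a continuum of outcomes. Their main result, \cite[Theorem~1]{CLX}, gives convergence, a query bound for each tolerance, and a rate.

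To our knowledge, theirs is the only proof of this result so far. It has three stages. Convergence is proved by contradiction along a convergent subsequence of query points. The query bound is proved by cutting the queries into batches, extracting two interlaced subsequences and summing a geometric series. The rate is then obtained by inverting the query bound.

We keep three elementary facts that are used in~\cite{CLX}: an answer halves the range at the query point, ranges at nearby points are close, and among many query points two are nearby. What changes is that we look back from query $m$ over a single window whose length is proportional to $m$. Comparing errors a fixed fraction of the steps apart is a familiar device in greedy approximation, see, e.g., Binev et al.~\cite{Binev}. Here it replaces all three stages. Our contributions are the following.

\begin{itemize}
\item \textbf{Convergence of MUS.} We prove \cite[Theorem~1]{CLX} in full, together with a stronger bound that has no logarithm (Theorem~\ref{thm:main}). The convergence argument needs no subsequences, extremal utility functions, series or tolerance-dependent parameters.

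\item \textbf{Upper bound function.} The formula in \cite[Theorem~3]{CLX} is what makes MUS computable. Its proof there rests on an attainment result and on three arguments by contradiction, each with a recursively built function. We obtain it from one minimum of finitely many lines (Theorem~\ref{thm:upper}).

\item \textbf{Optimal order.} With one more estimate, which uses concavity, our induction gives the optimal order $m^{-2}$ (Theorem~\ref{thm:rate}).
\end{itemize}

Section~\ref{sec:mus} describes the scheme and contains the complete proof of the main theorem. It does not depend on the later sections. Section~\ref{sec:upper} treats the upper bound function, Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:end} concludes.

\section{Adaptive preference questionnaire generation}\label{sec:mus}

\subsection{Specification of the true utility function}

Fix $L\ge1$. Let $\U_0$ be the set of nondecreasing, concave, $L$-Lipschitz functions $u$ on $[0,1]$ with $u(0)=0$ and $u(1)=1$. The DM has a fixed true utility function $u^*\in\U_0$. We use the Kolmogorov distance $\|u-v\|_\infty$ and the Kantorovich distance
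\[
\mathsf{d}_K(u,v):=\sup\left\{\left|\int_0^1 g\,du-\int_0^1 g\,dv\right| \;:\; g\text{ is $1$-Lipschitz on }[0,1]\right\}.
\]

\subsection{Maximum utility split (MUS)}

The $m$-th query, $m=1,2,\dots$, offers a sure outcome $r_m$ against a lottery that pays $1$ with probability $p_m$ and $0$ otherwise. Under $u$, their expected utilities are $u(r_m)$ and $p_m$. MUS takes
\[
r_m\in\mathop{\arg\max}_{y\in[0,1]}\Big[\max_{u\in\U_{m-1}}u(y)-\min_{u\in\U_{m-1}}u(y)\Big],
\qquad
p_m=\frac12\Big[\max_{u\in\U_{m-1}}u(r_m)+\min_{u\in\U_{m-1}}u(r_m)\Big].
\]
The DM answers without error. That is, the answer $Z_m\in\{1,-1\}$ satisfies $Z_m(u^*(r_m)-p_m)\ge0$. The ambiguity set becomes
\[
\U_m:=\{u\in\U_{m-1} : Z_m(u(r_m)-p_m)\ge0\}.
\]
All ties may be broken arbitrarily. Every $\U_m$ contains $u^*$, and the extrema above exist by the compactness in Part~(i) below. Put
\[
e_m:=\sup_{u\in\U_{m-1}}\|u-u^*\|_\infty,
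\qquad
d_m:=\sup_{u,v\in\U_{m-1}}\|u-v\|_\infty .
\]
Then $e_m\le d_m\le1$, and $d_m$ is nonincreasing because the sets are nested. The choice of $r_m$ says exactly that
\begin{equation}\label{eq:greedy}
d_m=\sup_{u,v\in\U_{m-1}}\big[u(r_m)-v(r_m)\big].
\end{equation}

Parts~(i)--(v) of the next theorem make up \cite[Theorem~1]{CLX}. Part~(vi) is the stronger bound through which we prove Parts~(iii)--(v).

\begin{theorem}\label{thm:main}
The ambiguity sets generated by MUS have the following properties.
\begin{itemize}
\item[(i)] $\U_m$ is compact in the supremum norm.
\item[(ii)] $\mathsf{d}_K(u,v)=\int_0^1|u(y)-v(y)|\,dy$ for all $u,v\in\U_m$.
\item[(iii)] $\U_m$ converges to $\{u^*\}$ in the Hausdorff distance induced by the supremum norm.
\item[(iv)] For every $\epsilon>0$, we have $e_m<\epsilon$ for all positive integers
\[
m\ge m_0:=(3\lceil4L/\epsilon\rceil+2)-(2\lceil4L/\epsilon\rceil+1)\lfloor\log_2\epsilon\rfloor .
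\]
\item[(v)] $e_m<40L(\log_2m)/m$ for all $m\ge2$.
\item[(vi)] $d_m\le12L/m$ for all $m\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part~(i).} The functions in $\U_m$ are uniformly bounded and $L$-Lipschitz, and each condition defining $\U_m$ is preserved under uniform limits. The Arzel\`a--Ascoli theorem gives compactness.

\medskip\noindent
\underline{Part~(ii).} Since $u-v$ vanishes at $0$ and $1$, integration by parts gives, for every $1$-Lipschitz $g$,
\[
\left|\int_0^1g\,d(u-v)\right|=\left|\int_0^1g'(y)\,\big(u(y)-v(y)\big)\,dy\right|\le\int_0^1|u(y)-v(y)|\,dy .
\]
Equality holds for $g(y)=\int_0^y\operatorname{sign}(u(z)-v(z))\,dz$.

\medskip\noindent
\underline{Part~(vi).} Let $1\le n<m$. Among the $n+1$ points $r_{m-n},\dots,r_m$ of $[0,1]$ there are two, $r_i$ and $r_j$ with $i<j$, at distance at most $1/n$. Take any $u,v\in\U_{j-1}$. Both belong to $\U_i$, so $u(r_i)$ and $v(r_i)$ lie in the same half of an interval of length $d_i$. The increments of $u$ and $v$ over the interval between $r_i$ and $r_j$ both lie in $[0,L/n]$, so $u-v$ changes by at most $L/n$ between these points. Hence $u(r_j)-v(r_j)\le d_i/2+L/n$, and \eqref{eq:greedy} gives $d_j\le d_i/2+L/n$. Since $d_m\le d_j$ and $d_i\le d_{m-n}$,
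\begin{equation}\label{eq:window}
d_m\le\frac{d_{m-n}}2+\frac Ln .
\end{equation}

Now use induction on $m$. For $m\le12$ we have $d_m\le1\le12L/m$. For $m>12$ the interval $[m/4,m/3]$ has length greater than $1$, so it contains an integer $n$. By \eqref{eq:window} and the induction hypothesis,
\[
d_m\le\frac{6L}{m-n}+\frac Ln
=\frac{12L}m-\frac{L(4n-m)(m-3n)}{mn(m-n)}\le\frac{12L}m .
\]

\noindent
\underline{Parts~(iii)--(v).} The Hausdorff distance between $\U_{m-1}$ and $\{u^*\}$ is $e_m$, and $e_m\le12L/m$ by Part~(vi). This gives (iii) and (v). If $\epsilon\le1$, then $\lfloor\log_2\epsilon\rfloor\le0$, so $m_0>12L/\epsilon$ and (iv) follows. If $\epsilon>1$, then (iv) holds because $e_m\le1$.
\end{proof}

\section{Semi-closed form of the upper bound function}\label{sec:upper}

To select $r_{m+1}$, one needs the upper bound function $F(y):=\max_{u\in\U_m}u(y)$. Let $a<b$ be consecutive points of the set $\{0,1,r_1,\dots,r_m\}$. Define $\sigma:=(F(b)-F(a))/(b-a)$ and
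\[
\beta_a:=\sup\{u'_+(a):u\in\U_m,\ u(a)=F(a)\},\qquad
\beta_b:=\inf\{u'_-(b):u\in\U_m,\ u(b)=F(b)\}.
\]

The proof in~\cite{CLX} first studies $\beta_a$ and $\beta_b$ and then builds a utility function that is maximal on $[a,b]$. We build the maximal function first and read the slopes off it. The construction uses lines of extreme slope through the data points, an idea that D\"umbgen~\cite[Section~3.2]{Duembgen} uses to compute confidence bands for convex curves. Step~2 below replaces an arc by two tangents, much as in the proof of \cite[Theorem~7]{CLX}. The next statement contains Theorem~3, Lemmas~2 and~3, and Proposition~5(i) of~\cite{CLX}.

\begin{theorem}\label{thm:upper}
Some $h\in\U_m$ equals $F$ on $[a,b]$ and attains both $\beta_a$ and $\beta_b$. Moreover,
\begin{equation}\label{eq:tent}
F(y)=\min\{F(a)+\beta_a(y-a),\ F(b)+\beta_b(y-b)\}\qquad\text{for }y\in[a,b].
\end{equation}
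Either $\beta_a=\sigma=\beta_b$ and $F$ is affine on $[a,b]$, or $\beta_a>\sigma>\beta_b$ and the two lines in \eqref{eq:tent} cross at
\[
y^*=a+(b-a)\frac{\sigma-\beta_b}{\beta_a-\beta_b}\in(a,b).
\]
\end{theorem}

\begin{proof}
\underline{Step~1. Construction of $h$.} Let
\begin{align*}
A&:=\{(0,0),(1,1)\}\cup\{(r_k,p_k):k\le m,\ Z_k=1\},\\
B&:=\{(0,0),(1,1)\}\cup\{(r_k,p_k):k\le m,\ Z_k=-1\}.
\end{align*}
Then $\U_m$ consists of the concave functions with slopes in $[0,L]$ whose graphs pass on or above all points of $A$ and on or below all points of $B$. Call a line \emph{admissible} if its slope is in $[0,L]$ and it passes on or above all points of $A$.

Fix $(x,q)\in B$. If $u\in\U_m$ and $s$ is a one-sided derivative of $u$ at $x$, then concavity and $u(x)\le q$ give
\begin{equation}\label{eq:support}
u(y)\le q+s(y-x)\qquad\text{for }y\in[0,1],
\end{equation}
so the line on the right is admissible. Thus the slopes of the admissible lines through $(x,q)$ form a nonempty closed subset of $[0,L]$. Among these lines, let $\ell_{x,q}$ have the largest slope if $x\le a$ and the smallest slope if $x\ge b$. In both cases \eqref{eq:support} shows that $u\le\ell_{x,q}$ on $[a,b]$ for every $u\in\U_m$.

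Put $h:=\min_{(x,q)\in B}\ell_{x,q}$. This function is concave with slopes in $[0,L]$, and it passes on or above $A$ and on or below $B$. So $h\in\U_m$. It dominates every member of $\U_m$ on $[a,b]$, and therefore equals $F$ there.

\medskip\noindent
\underline{Step~2. Shape of $h$.} If $u\in\U_m$ and $u(a)=h(a)$, then $u\le h$ on $[a,b]$ forces $u'_+(a)\le h'_+(a)$. Hence $\beta_a=h'_+(a)$. In the same way, $\beta_b=h'_-(b)$.

Let $T$ equal the right side of \eqref{eq:tent} on $[a,b]$ and equal $h$ elsewhere. The two lines are one-sided tangents to $h$ at $a$ and $b$, so $T\ge h$, with equality outside $(a,b)$. The slopes of $T$ are still nonincreasing and lie in $[0,L]$. No query point lies in $(a,b)$, so $T\in\U_m$. Thus $F=h\le T\le F$ on $[a,b]$, which is \eqref{eq:tent}.

Finally, $\sigma$ is the mean slope of the concave piecewise linear function $h$ over $[a,b]$. So $\beta_a=\sigma=\beta_b$ if $h$ is affine there, and $\beta_a>\sigma>\beta_b$ otherwise. In the second case, equating the two lines gives $y^*$.
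\end{proof}

\begin{remark}
The linear programs used in~\cite{CLX} to generate a query can be dispensed with. By the definition of admissibility, the slope of $\ell_{x,q}$ for $x\le a$ is the least of $L$ and the slopes of the segments joining $(x,q)$ to points of $A$ on its left. For $x\ge b$ it is the greatest of $0$ and the slopes to points of $A$ on its right. The lower bound function is the least concave majorant $c$ of $A$. Indeed, $c(y)\le u(y)\le\min\{Ly,1\}$ for all $u\in\U_m$. Hence $c$ is normalized, has slopes in $[0,L]$ and passes on or below $B$, so it is the least member of $\U_m$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{General utility functions}

The proof of Theorem~\ref{thm:main} does not use concavity. The theorem therefore holds when $\U_0$ is any uniformly closed set of normalized, nondecreasing, $L$-Lipschitz functions on $[0,1]$ that contains $u^*$. This covers the class considered in \cite[Section~6.1]{CLX}.

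\subsection{Optimal order for concave utility functions}

We return to the concave class $\U_0$. When exact values and derivatives of a convex function can be queried, Rote~\cite{Rote} shows that the sandwich algorithm with the maximum error rule has error $O(m^{-2})$. MUS reaches the same order with one bit per query. The lower bound below is the standard packing argument from the study of the metric entropy of convex sets and functions, see Bronshtein~\cite{Bronshtein}.

\begin{theorem}\label{thm:rate}
Let $m\ge1$.
\begin{itemize}
\item[(i)] Under MUS, $d_m\le L(120/m)^2$.
\item[(ii)] Let $L>1$ and $\eta:=\min\{1,L-1\}$. For every deterministic adaptive scheme of questions with two possible answers, there is $u^*\in\U_0$ for which $e_m\ge\eta/(4m^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part~(i).} Let $1\le n<m$ and $d:=d_{m-n}$. We claim that
\begin{equation}\label{eq:window2}
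d_m\le\frac d2+\frac{4\sqrt{Ld}}n .
\end{equation}
We may assume $d>0$. Extend every $u\in\U_0$ by $u(y)=Ly$ for $y<0$ and $u(y)=1$ for $y>1$. This preserves concavity and all supremum distances. Put $t:=2\sqrt{d/L}$ and $s(y):=(u^*(y)-u^*(y-t))/t\in[0,L]$. Any $u,v\in\U_{m-n-1}$ are within $d$ of $u^*$, so concavity gives, for almost every $y$,
\[
u'(y)-v'(y)\le\frac{u(y)-u(y-t)}t-\frac{v(y+t)-v(y)}t
\le s(y)-s(y+t)+\frac{4d}t=:\psi(y).
\]
By symmetry, $|u'-v'|\le\psi$ almost everywhere. The function $\Psi(y):=\int_0^y\psi$ is nondecreasing, and
\[
\Psi(1)=\int_0^ts-\int_1^{1+t}s+\frac{4d}t\le Lt+\frac{4d}t=4\sqrt{Ld}.
\]
So two of the numbers $\Psi(r_{m-n}),\dots,\Psi(r_m)$, with indices $i<j$, differ by at most $4\sqrt{Ld}/n$. For $u,v\in\U_{j-1}$, the function $u-v$ changes by at most this amount between $r_i$ and $r_j$. As before $u(r_i)-v(r_i)\le d_i/2\le d/2$, and \eqref{eq:greedy} together with $d_m\le d_j$ gives \eqref{eq:window2}.

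For $m\le120$, the assertion follows from $d_m\le1$. For $m>120$, choose an integer $n\in[m/7,m/6]$. By induction, $d\le L(144/m)^2$, and \eqref{eq:window2} gives
\[
d_m\le\frac L{m^2}\left(\frac{144^2}2+4\cdot144\cdot7\right)=L\left(\frac{120}m\right)^2 .
\]

\noindent
\underline{Part~(ii).} The function $w(y):=y+\eta y(1-y)$ belongs to $\U_0$. Divide $[0,1]$ into $m$ equal intervals, and on each one either keep $w$ or replace it by its chord. This gives $2^m$ members of $\U_0$ at mutual distance $\eta/(4m^2)$. The first $m-1$ questions have at most $2^{m-1}$ answer sequences, so two of these functions give the same answers. If $u^*$ is one of them, the other remains in $\U_{m-1}$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The convergence theory of MUS reduces to inequality~\eqref{eq:window}, applied with a window proportional to the number of queries. The formula for the upper bound function reduces to the fact that one member of the ambiguity set is maximal on the whole interval between two adjacent query points. We have not optimized the constants, and Theorem~\ref{thm:rate}(i) improves on $12L/m$ only for $m>1200$. As in~\cite{CLX}, all answers are assumed correct. The best dependence on $L$ and the effect of response errors are not addressed here.

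\end{document}
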